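# What Reference Data Buys: A Two-Point Principle for Membership Privacy with Abundant Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Many defenses against membership inference protect the training data with the help of a second dataset, the reference data. Such a defense trades off utility, training leakage and reference leakage. We determine the best tradeoff, up to a universal constant, for every statistical task when training data is abundant.

In our setting, records and models range over finite sets, and both datasets are i.i.d. from one unknown distribution. The attacker sees the model and one target record, but not the datasets. Leakage is the largest relative gap between true and false positive rates. For reference leakage at most 1, we show that two inequalities on *pairs* of distributions are necessary for a defense's output law. They are also sufficient, up to an arbitrarily small error, once the reference size and the total training leakage are multiplied by a universal constant. We do not bound the training set size that this requires.

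In particular, training data can be useful while leaking exactly nothing about membership. With zero training leakage and unrestricted reference leakage, the best power of any composite test equals the Neyman–Pearson power of its hardest pair. We also give a finite-sample result. Any $\varepsilon_0$-differentially private algorithm on $m$ records, with $\varepsilon_0\le1$, can be simulated exactly with zero training leakage from $k=O(1+m^2\varepsilon_0^2)$ reference records and $m+k$ training records. For model selection, this gives a reference size independent of the VC dimension. Differential privacy cannot match this when its total training budget is small.

## 1 Introduction

A membership inference attack (MIA) tries to decide whether a record was used to train a model [2]. Defenses such as adversarial regularization [4] and MMD regularization [5] counter these attacks with additional records from the same distribution. Kaplan et al. [1] observed that these reference records also leak, so that a defense must be judged on utility, training privacy and reference privacy together. They proposed weighted empirical risk minimization (WERM) as a baseline and found that it beats the established defenses in most regimes.

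Their study asks whether existing methods reach the best possible tradeoff. To answer, one must know what the best possible tradeoff is.

WERM and differential privacy (DP) suggest that a dataset contributes only to the extent that it leaks. Both protect the training data perfectly only by ignoring it. We show that membership privacy behaves differently. The training data can do the statistical work while the reference data bears all of the leakage.

**Contributions.** We work with finite record and model spaces, and with the single-target attacker of Section 2.2, who does not see the reference set.

1. *The tradeoff for every task* (Theorem 3.2). Suppose the training set may be arbitrarily large and the reference leakage is at most 1. Then the achievable tradeoffs are described, up to a universal constant, by constraints on two distributions at a time.
2. *An exact solution for testing* (Theorem 3.4). Suppose the training set is unlimited, its leakage is zero, and the reference leakage is unrestricted. Then every composite testing problem is exactly as hard as its hardest pair. No convexity is needed.
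3. *An explicit finite-sample defense* (Theorem 3.5). One decision to keep or redraw the output of a pure DP algorithm removes all training leakage and preserves the output law. The reference size is quadratic in the algorithm's total privacy budget.
4. *A comparison with weighting* (Section 4). At zero training leakage, WERM's reference size is optimal up to constants for distribution-free classification. For model selection, every defense that is DP with a small total training budget needs unboundedly more reference data than ours.

Section 2 gives the setting and earlier work. Section 3 states the main results, and Section 4 applies them. Section 5 shows which assumptions cannot be dropped, and Section 6 concludes. The proofs are in Appendix A.

## 2 Background

### 2.1 Notation

Records lie in a finite set $\mathcal Z$ and models in a finite set $\Theta$. No constant in our statements depends on their sizes. We write $\Delta(\cdot)$ for a probability simplex and $\mathrm{TV}$ for total variation distance.

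A *defense* is a randomized map from training records $t_1,\dots,t_n$ and reference records $r_1,\dots,r_k$ to $\Theta$. It shuffles each dataset first, so positions within a dataset are interchangeable. Let $F(P,Q)\in\Delta(\Theta)$ be its output law when $t\sim P^n$ and $r\sim Q^k$ independently.

As in [1], both datasets come from the same distribution. Utility is therefore determined by the *rule* of the defense,
$$G(P)=F(P,P).$$
We write $G_\theta(P)$ and $G_E(P)$ for the probabilities of a model $\theta$ and of a set $E\subseteq\Theta$. The Neyman–Pearson power of $k$ samples at level $\alpha$ is
$$\beta_k(P,Q;\alpha)=\max\{\mathbb E_{Q^k}\varphi:\ \varphi:\mathcal Z^k\to[0,1],\ \mathbb E_{P^k}\varphi\le\alpha\}.$$

### 2.2 Membership Inference Attacks and Threat Model

The attacker knows $P$ and the defense, and has unlimited computing power. It receives the whole model and one target, which is either a random member of the attacked dataset or a fresh draw from $P$. It sees no other records.

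A defense has *training leakage at most* $\varepsilon_T$ if
$$\bigl|\Pr[\theta\mid t_1=x]-G_\theta(P)\bigr|\le\varepsilon_T\,G_\theta(P)\qquad\text{for all }P,x,\theta.$$
Here conditioning means setting that record to $x$. Reference leakage $\varepsilon_R$ is defined in the same way with $r_1$. We call $n\varepsilon_T$ the *total training leakage*.

The definition says that every attack, under every $P$, satisfies $|\mathrm{TPR}-\mathrm{FPR}|\le\varepsilon_T\,\mathrm{FPR}$. It thus controls low false positive rates, as recommended in [3], and is stricter than the attack accuracy reported in [1]. The two notions agree at zero, where the model is independent of each training record. An $\varepsilon_0$-DP algorithm, under replacement of one record, has leakage at most $e^{\varepsilon_0}-1$.

### 2.3 Reference Data in Earlier Work

Kaplan et al. [1] prove a generalization bound for WERM and DP guarantees for its noisy version. They give no lower bounds for other defenses. Within DP, public data and unequal budgets have been studied for particular tasks, such as classification [6] and mean estimation [7]. Optimal private tests are known for two simple hypotheses [8]. Membership privacy for a single dataset is analyzed in [9, 10].

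The closest precedent for zero leakage is the perfect sample privacy of Rassouli, Rosas and Gündüz [11]. They construct outputs that are independent of each record under one known joint law. We require independence under every $P$, which forces a constant rule when there is no reference data. Table 1 summarizes the comparison.

**Table 1.** Treatment of the training data.

| Approach | Data law | Guarantee | Useful at zero leakage? |
|---|---|---|---|
| Regularization [4, 5] | unknown | empirical | not established |
| Noisy WERM [1], other DP methods [6, 7] | arbitrary | DP | no, at zero DP budget |
| Perfect sample privacy [11] | known | independence of each record | yes, for that law |
| This paper | unknown | all single-target MIAs | yes, with secret reference data |

Pairs of distributions are known to determine the difficulty of certain convex problems [14, 15], though not of general ones. Cancelling the first-order influence of one sample with another is the idea behind one-step estimation and Neyman orthogonality [13]. Here the cancellation must be exact, and it must apply to the entire output law.

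Our main proof uses the Bernoulli theorem of Bednorz and Latała [16]. The way we use it is modeled on recent work on couplings and convex order [18–21].

## 3 The Utility–Privacy Tradeoff

### 3.1 Motivation

Let $e_x$ be the point mass at $x$, and let $\partial_x$ denote the derivative at $P$ in the direction $e_x-P$. Write $\partial_x^TF$ and $\partial_x^RF$ for this derivative in the first and second argument of $F$, evaluated at $(P,P)$.

**Lemma 3.1 (Conservation of leakage).** For every defense,
$$\partial_x^TF=n\bigl(\Pr[\,\cdot\mid t_1=x]-G(P)\bigr),\qquad \partial_x^RF=k\bigl(\Pr[\,\cdot\mid r_1=x]-G(P)\bigr),$$
and
$$\partial_xG=\partial_x^TF+\partial_x^RF.\tag{1}$$

This is the product rule applied to $P^n\otimes Q^k$. The same identity underlies fingerprinting lower bounds [12].

Once the rule is fixed, (1) fixes the sum of the two signed leakages. The remaining question is how much of that sum $k$ reference records can absorb.

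### 3.2 A Two-Point Principle

Fix $\Lambda\ge0$, an integer $k\ge1$, and $\varepsilon\in(0,1]$. Call a map $G:\Delta(\mathcal Z)\to\Delta(\Theta)$ *$(\Lambda,k,\varepsilon)$-admissible* if, for all $P,Q$ with $\tau=\mathrm{TV}(P,Q)<1$ and all $E\subseteq\Theta$,
$$G_E(Q)\le e^{2(\Lambda+k\varepsilon)\tau}\,G_E(P),\tag{2}$$
$$G_E(Q)\le e^{4\Lambda\tau/(1-\tau)}\,\beta_k\bigl(P,Q;G_E(P)\bigr).\tag{3}$$

Condition (2) charges changes in the output law to the combined leakage. For $\Lambda=0$, condition (3) says that the model distinguishes no two distributions better than $k$ samples do.

**Theorem 3.2 (Two-point principle).** There is a universal integer $C$ with the following properties.

(a) If a defense has $k$ reference records, $n\varepsilon_T\le\Lambda$ and $\varepsilon_R\le\varepsilon$, then its rule is $(\Lambda,k,\varepsilon)$-admissible. Inequality (3) needs no bound on $\varepsilon_R$. When $\Lambda=0$, it also holds at $\tau=1$, without the exponential factor.

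(b) Let $G$ be $(\Lambda,k,\varepsilon)$-admissible and let $\eta>0$. For all sufficiently large $n$, some defense with $n$ training records and $Ck$ reference records has
$$n\varepsilon_T\le C\Lambda,\qquad \varepsilon_R\le\varepsilon,$$
and its rule is within $\eta$ of $G$ in total variation at every $P$. If $\Lambda=0$, its training leakage is exactly zero.

A *task* consists of a family $\mathcal P\subseteq\Delta(\mathcal Z)$ and a loss $\ell(P,\theta)\in[0,1]$. The risk of a rule is $\sup_{P\in\mathcal P}\mathbb E_{\theta\sim G(P)}\ell(P,\theta)$. Let $\mathrm{Risk}(\Lambda,k,\varepsilon)$ be its infimum over all $n$ and all defenses as in (a). Let $\mathrm{Pair}(\Lambda,k,\varepsilon)$ be its infimum over admissible maps. The latter is a convex program, since $\beta_k$ is concave in the level.

**Corollary 3.3.** For every task,
$$\mathrm{Risk}(C\Lambda,Ck,\varepsilon)\ \le\ \mathrm{Pair}(\Lambda,k,\varepsilon)\ \le\ \mathrm{Risk}(\Lambda,k,\varepsilon).$$

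The proof of (b) has two parts. The first works at a single $P$. It turns (3), which concerns one direction at a time, into one algorithm on the reference data that reproduces the derivative of $G$ in all directions, up to the allowed training leakage. The second part uses the training data to choose among these local algorithms without adding leakage through the choice.

### 3.3 The Exact Tradeoff for Tests

For binary outputs at zero training leakage, no constant is lost.

**Theorem 3.4 (Hardest pair).** Let $\mathcal P_0,\mathcal P_1\subseteq\Delta(\mathcal Z)$ be arbitrary nonempty sets, let $\alpha\in(0,1)$, and let $k\ge1$. Consider defenses with output in $\{0,1\}$, any number of training records, zero training leakage, and $k$ reference records of unrestricted leakage. Among those with $G_1(P)\le\alpha$ on $\mathcal P_0$,
$$\sup_{\text{defenses}}\ \inf_{Q\in\mathcal P_1}G_1(Q)=\inf_{P\in\mathcal P_0,\ Q\in\mathcal P_1}\beta_k(P,Q;\alpha).$$

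For example, consider testing whether a distribution on $K$ points is uniform or $\rho$-far from uniform. The reference data alone would need $\Omega(\sqrt K/\rho^2)$ records [26]. With training data that leaks nothing, $O(1/\rho^2)$ reference records suffice.

### 3.4 An Explicit Method

Let $A$ be an $\varepsilon_0$-DP algorithm on $m$ records, symmetric in its inputs. The following defense uses $m+k$ training records and $k$ reference records.

1. Shuffle the training set. Split it into a block $U$ of $m-1$ records and single records $t_0,\dots,t_k$. Write $a_x(\theta)=\Pr[A(U,x)=\theta]$.
2. Draw $\theta\sim a_{t_0}$ and, with $\mathrm i=\sqrt{-1}$, compute
$$h(\theta)=\frac12+\frac14\operatorname{Im}\prod_{j=1}^k\left(1+\frac{4\mathrm im}{k}\cdot\frac{a_{r_j}(\theta)-a_{t_j}(\theta)}{a_{t_0}(\theta)}\right).$$
3. With probability $h(\theta)$, output $\theta$. Otherwise output a fresh draw from $a_{t_0}$.

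The product is a complex Riesz product, a device from the theory of lacunary series [25]. It has the linear term that (1) requires while remaining bounded.

**Theorem 3.5 (Exact simulation).** Let $L=m(e^{\varepsilon_0}-1)$ and $k\ge\max\{1,12L^2\}$. Then $h\in[0,1]$, and the defense has the same output law as $A$ under every $P$. Its training leakage is zero and its reference leakage is at most $L/k$.

The cost is at most two runs of $A$ and $2k+1$ evaluations of its output probabilities.

## 4 Comparison with Weighted Empirical Risk Minimization

### 4.1 Model Selection

Let $\mathcal H_1,\dots,\mathcal H_M$, with $M\ge2$, be classes of binary classifiers of VC dimension at most $d$. Let $R_j(P)$ be the least error achievable in $\mathcal H_j$. For $\alpha\in(0,1)$, a selector $\hat\jmath$ is *$\alpha$-accurate* if $\mathbb E R_{\hat\jmath}(P)\le\min_jR_j(P)+\alpha$ for all $P$.

**Corollary 4.1.**

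(a) There is an $\alpha$-accurate selector with zero training leakage that uses $O(\log^2M/\alpha^2)$ reference records and $O((d+\log^2M)/\alpha^2)$ training records.

(b) For every even $d$, there are two classes of VC dimension $d$ with the following property. If a $1/8$-accurate selector is $(\varepsilon_0,\delta)$-DP in its $n$ training records and $n(\varepsilon_0+\delta)\le1/8$, then it needs $k\ge\sqrt d/2$ reference records.

Part (b) covers WERM trained with DP-SGD at such a budget, as well as any method that ignores the training set. On the same problem, part (a) needs $O(1)$ reference records.

### 4.2 Classification

When the classifier itself is released, the conclusion is different.

**Corollary 4.2.** Let $\mathcal H$ have VC dimension $d\ge1$, and let $\alpha\le1/8$. Any defense with zero training leakage and expected excess error at most $\alpha$ under every $P$ needs $\Omega(d/\alpha^2)$ reference records.

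WERM with all its weight on the reference data attains this order. The case of two constant classifiers also shows that the order $L^2$ in Theorem 3.5 cannot be improved in general, because the exponential mechanism solves that case with $L=O(1/\alpha)$.

## 5 Discussion

Zero membership leakage is a guarantee within a threat model. Each of three natural strengthenings removes the benefit of the training data entirely.

**Proposition 5.1.** Suppose a defense satisfies one of the following conditions.

(i) Under every $P$, the pair (model, reference set) is independent of each training record.

(ii) The model is independent of each training record for all training and reference distributions $(P,Q)$ in some nonempty open set.

(iii) $n\ge k+1$ and, under every $P$, the model is independent of every $k+1$ training records taken jointly.

Then its rule is that of an algorithm that uses only the $k$ reference records.

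The gain at zero leakage therefore requires secret reference data from the matching distribution. It also shows a limit of auditing: a training set can pass every single-target membership audit and still have contributed substantially to the model.

## 6 Conclusion and Future Work

For finite record and model spaces, abundant training data and reference leakage at most 1, pairs of distributions determine the three-way tradeoff up to a universal constant. Reference data can absorb leakage even when it is far too small to solve the task.

Three questions remain open. The first is how many training records Theorems 3.2(b) and 3.4 require. The second is the tradeoff for general outputs when reference leakage is unrestricted. The third is the tradeoff when nonzero leakage is measured by average attack accuracy.

## Appendix A: Theoretical Analysis

The symbol $\lesssim$ hides only universal constants. Inequalities between vectors indexed by $\Theta$ hold coordinatewise.

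### A.1 Proof of Theorem 3.2(a)

By Lemma 3.1, $|\partial_xG_E|\le(\Lambda+k\varepsilon)G_E$. Along the segment from $P$ to $Q$, the derivative of $G_E$ is therefore
$$\sum_x(Q-P)(x)\,\partial_xG_E\le2\tau(\Lambda+k\varepsilon)G_E.$$
Integrating gives (2).

For (3), first let $P$ and $Q$ have full support. Put $P_u\propto P^{1-u}Q^u$ for $u\in[0,1]$. Each $P_u(x)$ is log-concave in $u$, hence unimodal. It is at most $\max\{P(x),Q(x)\}/(1-\tau)$, because the normalizer is at least $\sum_x\min\{P(x),Q(x)\}=1-\tau$. Therefore
$$\int_0^1\sum_x|\dot P_u(x)|\,du=2\sum_x\max_uP_u(x)-2\le\frac{4\tau}{1-\tau}.\tag{4}$$

Let $S_u(r)=\frac{d}{du}\log P_u^k(r)$. It equals $\sum_j\log(Q/P)(r_j)$ minus a constant depending on $u$. Define
$$J_u(\alpha)=\max\{\mathbb E_{P_u^k}[\varphi S_u]:\ 0\le\varphi\le1,\ \mathbb E_{P_u^k}\varphi=\alpha\}.$$
This function is Lipschitz in $\alpha$, uniformly in $u$.

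Let $g(u)=G_E(P_u)$. Let $\varphi_u(r)$ be the probability of $E$ given the reference set $r$, when the training data is drawn from $P_u$. Splitting $g'$ as in (1) gives
$$g'(u)\le\Lambda\sum_x|\dot P_u(x)|\,g(u)+\mathbb E_{P_u^k}[\varphi_uS_u].$$
Set $a(u)=\Lambda\int_0^u\sum_x|\dot P_v(x)|\,dv$ and $h=e^{-a}g$. The test $e^{-a(u)}\varphi_u$ has mean $h(u)$, so $h'\le J_u(h)$.

Now let $\varphi^*$ be the likelihood-ratio test of $P^k$ against $Q^k$ of size $g(0)$, and put $b(u)=\mathbb E_{P_u^k}\varphi^*$. For every $u$, this is a threshold test in $S_u$. Hence
$$b'=\mathbb E_{P_u^k}[\varphi^*S_u]=J_u(b).$$
Since $h(0)=b(0)$, Grönwall's comparison gives $h(1)\le b(1)=\beta_k(P,Q;g(0))$. Together with (4), this proves (3).

General $P,Q$ follow by taking limits. Indeed, $G$ is a polynomial, and $\beta_k$ is upper semicontinuous because the set of tests is compact. For $\Lambda=0$, this also covers $\tau=1$. ∎

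### A.2 Gluing Local Algorithms

**Lemma A.1.** Let $G:\Delta(\mathcal Z)\to\Delta(\Theta)$ be Lipschitz. Let $k\ge1$, $a\in[0,\infty)$ and $b\in(0,\infty]$, where $b=\infty$ imposes no constraint. Suppose that, for Lebesgue-almost every $P$, there is a map $K_P:\mathcal Z^k\to\Delta(\Theta)$ whose rule $H_P(Q)=\mathbb E_{r\sim Q^k}K_P(r)$ satisfies, for all $x$,
$$H_P(P)=G(P),\qquad|\partial_xH_P|\le b\,G(P),\qquad|\partial_xG-\partial_xH_P|\le a\,G(P).\tag{5}$$
Here $H_P$ is differentiated in $Q$ at $Q=P$.

Then, for every $\eta>0$ and all large $n$, some defense with $k$ reference records has $n\varepsilon_T\le3a$, $k\varepsilon_R\le3b$, and a rule uniformly within $\eta$ of $G$.

*Proof.* The maps satisfying (5) form a compact polytope whose coefficients are measurable in $P$. We may therefore choose $K_P$ measurably.

*Step 1: smoothing.* Fix a small $\gamma>0$. Let $\nu$ be a random element of $\Delta(\mathcal Z)$ with a smooth density, compactly supported in the interior. Put $P_\nu=(1-\gamma)P+\gamma\nu$. Given $\nu$, obtain $\tilde r$ from $r$ by replacing each record, independently with probability $\gamma$, by a draw from $\nu$. With $\pi$ uniform on $\Theta$, define
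$$K'_P(r)=(1-\gamma)\,\mathbb EK_{P_\nu}(\tilde r)+\gamma\pi,\qquad G'(P)=(1-\gamma)\,\mathbb EG(P_\nu)+\gamma\pi.$$

Changing the integration variable from $\nu$ to $P_\nu$ shows that $K'$ is continuous and $G'$ is smooth on the closed simplex. Both are at least $\gamma\pi$. For small $\gamma$, the map $G'$ is within $\eta/2$ of $G$.

The rule of $K'_P$ is $H'_P(Q)=(1-\gamma)\mathbb EH_{P_\nu}(Q_\nu)+\gamma\pi$. We may differentiate $H'_P$ and $G'$ under the expectation, since $G$ is Lipschitz and $P_\nu$ has a density. Moreover,
$$e_x-P=(e_x-P_\nu)-\sum_yP(y)(e_y-P_\nu).$$
Hence $(K',G')$ satisfies (5) at every $P$, with constants $2a$ and $2b$.

*Step 2: polynomial approximation.* Let $B_N\psi(P)=\mathbb E\psi(\hat P_N)$, where $\hat P_N$ is the empirical distribution of $N$ draws from $P$. These Bernstein polynomials converge uniformly for continuous $\psi$, and in $C^1$ for smooth $\psi$. Put
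$$G''=B_NG',\qquad K''_P(r)=(B_NK')_P(r)+c(P),$$
where $c(P)=G''(P)-\mathbb E_{r\sim P^k}(B_NK')_P(r)$.

The polynomial $c$ has coordinates summing to zero, and it tends to zero uniformly. The rule $H''_P$ of $K''_P$ satisfies $H''_P(P)=G''(P)$ exactly. The derivatives in (5) converge uniformly to those of Step 1, and $G'\ge\gamma\pi$. So if $a>0$, then (5) holds with $3a$ and $3b$ for large $N$.

If $a=0$, the polynomials $\rho_x(P)=\partial_xG''-\partial_xH''_P$ tend to zero uniformly. Their coordinates sum to zero, and $\sum_xP(x)\rho_x(P)=0$. Add $\rho_{r_1}(P)$ to $K''_P(r)$. This adds $\sum_xQ(x)\rho_x(P)$ to $H''_P(Q)$. The value at $Q=P$ is unchanged, and now $\partial_xH''_P=\partial_xG''$ exactly. The bound $3b$ still holds for large $N$.

In both cases, for large $N$, the entries of $K''_P(r)$ are strictly positive polynomials that sum to one, and $G''$ is within $\eta$ of $G$.

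*Step 3: implementation.* Pólya's theorem [23] states that a homogeneous polynomial that is strictly positive on the simplex has positive coefficients after multiplication by any sufficiently high power of $\sum_xP(x)$. We use it as in the Bernoulli factories of [24]. After homogenizing, for all large $n$ we can write
$$K''_P(r)=\sum_{t\in\mathcal Z^n}P^n(t)\,A(t,r),$$
where $A(t,r)\in\mathbb R_{\ge0}^\Theta$ is symmetric in $t$. Symmetric coefficients are unique, so the coordinates of each $A(t,r)$ sum to one.

After shuffling $r$, the map $A$ is a defense with $F(P,Q)=H''_P(Q)$. Lemma 3.1 gives its leakage bounds. ∎

### A.3 A Lower Bound for Bernoulli Processes

Let $\sigma$ be uniform on $\{\pm1\}^D$. For finite $T\subset\mathbb R^D$, put $b(T)=\mathbb E\max_{t\in T}\langle\sigma,t\rangle$. We use the Bernoulli theorem [16, Theorem 1.1], combined with the majorizing measure theorem [17], in the following form.

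> Each $t\in T$ can be written as $t=t^{(1)}+t^{(2)}$ with $\|t^{(1)}\|_1\lesssim b(T)$, so that the following holds. There are nested partitions $\mathcal A_i$ of $T$, with $\mathcal A_0=\{T\}$ and $|\mathcal A_i|\le2^{2^i}$, such that $\sum_{i\ge0}2^{i/2}\Delta_i(t)\lesssim b(T)$ for every $t$. Here $\Delta_i(t)$ is the Euclidean diameter of the set of $u^{(2)}$ with $u$ in the cell of $\mathcal A_i$ containing $t$.

Let $d_\delta(y,y')=\sum_j\min\{(y_j-y'_j)^2/\delta^2,1\}$. For a finitely supported random vector $Y$ with independent copy $Y'$, define
$$R_Y(\delta)=-\mathbb E\log\mathbb E\bigl[e^{-d_\delta(Y,Y')}\mid Y\bigr],\qquad B(Y)=\max_{\text{couplings of }\sigma,Y}\mathbb E\langle\sigma,Y\rangle.$$

The next lemma is a version of the prescribed-law bound of Liu and Zadik [20]. For completeness, we derive it from the statement above using Liu's tensorization idea [18, 19].

**Lemma A.2.** $\int_0^\infty R_Y(\delta)\,d\delta\lesssim B(Y)$.

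*Proof.* We first prove the bound with $b(T)$ in place of $B(Y)$, where $T$ is the support of $Y$.

Fix $\delta$. Let $i(t)$ be the least $i$ with $\Delta_i(t)\le2^{i/2}\delta$. The cells of the points $t$ at their levels $i(t)$ form a partition of $T$, which is trivial if $\delta\ge\Delta_0$. Otherwise, give each level-$i$ cell the weight $2^{-2^i-i}$. The weights sum to at most one, so the cell containing $Y$ has entropy at most $2\,\mathbb E2^{i(Y)}$.

For $t,u$ in the same cell,
$$d_\delta(t,u)\le3\bigl(\Delta_{i(t)}(t)^2/\delta^2+d_\delta(t^{(1)},0)+d_\delta(u^{(1)},0)\bigr).$$
Restrict $Y'$ to the cell of $Y$ and apply Jensen's inequality. This gives
$$R_Y(\delta)\le5\,\mathbb E\bigl[2^{i(Y)}\mathbf 1_{i(Y)\ge1}\bigr]+3(\Delta_0/\delta)^2\mathbf 1_{\delta\ge\Delta_0}+6\,\mathbb Ed_\delta(Y^{(1)},0).$$

The event $i(t)=i\ge1$ requires $\delta<2^{-(i-1)/2}\Delta_{i-1}(t)$. Also, $\int_0^\infty d_\delta(y,0)\,d\delta=2\|y\|_1$. Each of the three terms therefore has integral $\lesssim b(T)$.

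Next, linear programming duality gives a function $c$ on $T$ with $\mathbb Ec(Y)=0$ and
$$B(Y)=\mathbb E\max_{t\in T}\bigl(\langle\sigma,t\rangle-c(t)\bigr).$$
Let $\mathbf Y$ consist of $N$ independent copies of $Y$, conditioned on $\sum_lc(Y_l)\le N^{2/3}$. This event has probability $p_N\to1$. The support $T_N$ of $\mathbf Y$ satisfies $b(T_N)\le NB(Y)+N^{2/3}$.

Since $d_\delta$ is additive over the copies and is at most $D$ on each,
$$R_{\mathbf Y}(\delta)\ge NR_Y(\delta)-ND(1-p_N)+\log p_N.$$
Apply the first part to $\mathbf Y$ and divide by $N$. As $R_{\mathbf Y}\ge0$, Fatou's lemma finishes the proof. ∎

### A.4 Absorbing the Leakage at One Distribution

In this section $P$ has full support. Norms and inner products of functions are taken with respect to the underlying probability measure. For a coupling of a random model $\theta$ with an i.i.d. sample $r$ from $P$, write
$$s^r_\theta(x)=\sum_j\left(\frac{\Pr[r_j=x\mid\theta]}{P(x)}-1\right).$$
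Models of probability zero are discarded.

**Proposition A.3.** There is a universal integer $C_0\ge6$ with the following property. Let $0\le\Lambda\le k$. Suppose the functions $s_\theta:\mathcal Z\to[-k,k]$ have $P$-mean zero and satisfy
$$\mathbb E_\theta\exp\langle s_\theta,f\rangle\le\exp\bigl(\Lambda\|f\|_1+k\|f\|_2^2\bigr)\qquad\text{for all }f.\tag{6}$$
Then $\theta$ can be coupled with a sample $r$ of size $C_0^2k$ so that $|s_\theta(x)-s^r_\theta(x)|\le C_0\Lambda$ for all $\theta,x$.

*Proof.* For a family of functions $(f_\theta)$, let $W$ be the maximum of
$$\mathbb E\langle s^r_\theta,f_\theta\rangle=\mathbb E\sum_{j\le k}\bigl(f_\theta(r_j)-\mathbb E_Pf_\theta\bigr)$$
over couplings with $r\sim P^k$. We will show that
$$\mathbb E\langle s_\theta,f_\theta\rangle\le C_0\bigl(W+\Lambda\,\mathbb E\|f_\theta\|_1\bigr).\tag{7}$$

This suffices. The expression in parentheses is the support function of the compact convex set $\{s^r+a:|a|\le\Lambda\}$, so $s/C_0$ lies in that set. The proposition follows by applying this conclusion to $C_0s$, which satisfies the hypotheses with parameters $(C_0\Lambda,C_0^2k)$.

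By continuity, we may assume $\Lambda>0$ when proving (7). Put $\lambda=\Lambda/k\in(0,1]$.

For $\omega=(x,x')\sim P\otimes P$, put $z_\theta(\omega)=f_\theta(x)-f_\theta(x')$. Regard $s_\theta$ as a function of $\omega$ through $x$. Then $\langle s_\theta,z_\theta\rangle=\langle s_\theta,f_\theta\rangle$. Inequality (6) also holds for functions of $\omega$, because averaging over $x'$ does not increase either norm.

*Step 1: a lower bound on $W$.* Draw $\omega_j=(x_j,x'_j)$, for $j\le k$, independently of each other and of $\theta$. Given these pairs, couple $\theta$ with uniform signs $\sigma$ so as to attain $B(Y)$ for $Y=(z_\theta(\omega_j))_{j\le k}$.

Let $r_j=x_j$ if $\sigma_j=1$, and $r_j=x'_j$ otherwise. The signs are independent of the pairs, so $r\sim P^k$. Also,
$$f_\theta(r_j)=\tfrac12\bigl(f_\theta(x_j)+f_\theta(x'_j)\bigr)+\tfrac12\sigma_jz_\theta(\omega_j).$$
Hence $W\ge\frac12\mathbb EB(Y)$.

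Let $\theta'$ be an independent copy of $\theta$, and define
$$\bar d_\delta(\theta,\theta')=\mathbb E_\omega\min\{(z_\theta-z_{\theta'})^2/\delta^2,1\},\qquad\bar R(\delta)=-\mathbb E_\theta\log\mathbb E_{\theta'}e^{-k\bar d_\delta(\theta,\theta')/2}.$$
We average over the pairs by Jensen's inequality, as in [22]. Since $e^{-v}\le1-v/2$ on $[0,1]$, we obtain $\mathbb ER_Y(\delta)\ge\bar R(\delta)$.

Set $\delta_i=2^{-i}$ for $i\in\mathbb Z$. The function $\bar R$ is nonincreasing, so Lemma A.2 gives $\sum_i\delta_i\bar R(\delta_i)\lesssim W$.

Given $\theta$, draw the variables $\theta_i$ independently, each from the law of $\theta'$ tilted by $e^{-k\bar d_{\delta_i}(\theta,\theta')/2}$. The mean relative entropy of this tilted law with respect to the original one is $\bar R(\delta_i)-\frac k2\mathbb E\bar d_{\delta_i}(\theta,\theta_i)$. It bounds the mutual information $I(\theta;\theta_i)$ from above. Thus
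$$\sum_i\delta_i\Bigl(I(\theta;\theta_i)+k\,\mathbb E\bar d_{\delta_i}(\theta,\theta_i)\Bigr)\lesssim W.\tag{8}$$

*Step 2: a thresholded chain.* Ordinary chaining would pay the $L^1$ term of (6) at every scale. We avoid this with the soft threshold
$$\psi_i(w)=\operatorname{sign}(w)\,(|w|-\lambda\delta_i)_+.$$

Choose $i_0$ with $\lambda\delta_{i_0}\ge2\max_{\theta,\omega}|z_\theta(\omega)|$. Fix $\omega$ and all the models, and abbreviate
$$z=z_\theta(\omega),\quad z_i=z_{\theta_i}(\omega),\quad u_i=\psi_i(z_i),\quad v_i=\psi_i(z),\quad\xi_i=\min\{|z-z_i|/\delta_i,1\}.$$
Then $u_{i_0}=v_{i_0}=0$. For $i>i_0$, let $D_i$ be $u_i-u_{i-1}$ clipped to $[-4\delta_i,4\delta_i]$. With $c_i(w)=w^2/\delta_i+\lambda|w|$, we claim that
$$\Bigl|z-\sum_{i>i_0}D_i\Bigr|+\sum_{i>i_0}c_i(D_i)\lesssim\sum_{i\ge i_0}\delta_i\xi_i^2+\lambda|z|.\tag{9}$$

Let $q$ be the first index $i\ge i_0$ with $|z-z_i|>\delta_i$. Then $q>i_0$. If there is no such index, put $q=\infty$ and $\delta_q=0$.

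The sequence $v_i$ moves monotonically from $0$ to $z$, with $|v_i-v_{i-1}|\le\lambda\delta_i$. For $i<q$ we have $|u_i-v_i|\le\delta_i\xi_i$. Hence no clipping occurs before $q$.

If $q=\infty$, then $\sum_iD_i=z$. Otherwise,
$$|z-u_{q-1}|\le4\delta_q,\qquad\sum_{i\ge q}|D_i|\le8\delta_q,\qquad\sum_{i\ge q}c_i(D_i)\le40\delta_q.$$
Since $\xi_q=1$, these terms are covered by the right side of (9).

For $i_0<i<q$,
$$c_i(D_i)\le3c_i(u_i-v_i)+3c_i(v_i-v_{i-1})+6c_{i-1}(u_{i-1}-v_{i-1}).$$
The middle terms are controlled by $\sum_ic_i(v_i-v_{i-1})\le2\lambda|z|$. For the other terms there are two cases.

- If $\xi_i\ge\lambda/2$, then $c_i(u_i-v_i)\le3\delta_i\xi_i^2$.
- If $\xi_i<\lambda/2$, then $c_i(u_i-v_i)\le\lambda^2\delta_i$, and $u_i=v_i=0$ unless $\lambda\delta_i<2|z|$. These terms sum to at most $4\lambda|z|$.

This proves (9).

*Step 3: summing the chain.* As a function of $\omega$, the increment $D_i$ is determined by $(\theta_{i-1},\theta_i)$. By conditional independence, the mutual information of this pair with $\theta$ is at most $I(\theta;\theta_{i-1})+I(\theta;\theta_i)$. The Donsker–Varadhan inequality and (6), applied to $D_i/\delta_i$, give
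$$\mathbb E\langle s_\theta,D_i\rangle\le\delta_i\bigl(I(\theta;\theta_{i-1})+I(\theta;\theta_i)\bigr)+k\,\mathbb Ec_i(D_i).$$

Since $|s_\theta|\le k$, the remainder contributes at most $k\,\mathbb E|z-\sum_iD_i|$. Summing, and using (9) and then (8),
$$\mathbb E\langle s_\theta,z_\theta\rangle\lesssim W+k\lambda\,\mathbb E|z|\le W+2\Lambda\,\mathbb E\|f_\theta\|_1.$$
This is (7). ∎

### A.5 Proof of Theorem 3.2(b)

By (2), all the laws $G(P)$ have the same support, and $\log G_\theta$ is Lipschitz for $\theta$ in that support. Hence $G$ is Lipschitz and differentiable almost everywhere.

Fix an interior point $P$ of differentiability. Let $\theta\sim G(P)$ and $s_\theta(x)=\partial_x\log G_\theta$. Then $\mathbb E_Ps_\theta=0$ and $|s_\theta|\le2(\Lambda+k\varepsilon)$.

We verify (5) with $4C_0^2k$ reference records and constants
$$a=4C_0\Lambda,\qquad b=8C_0k\varepsilon.$$

If $\Lambda\ge k\varepsilon$, then $|s_\theta|\le4\Lambda$, and the constant map $K_P(r)=G(P)$ works. Assume from now on that $\Lambda<k\varepsilon$, so that $|s_\theta|\le4k\varepsilon\le4k$.

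Let $f$ have $P$-mean zero. Put
$$X=\langle s_\theta,f\rangle,\qquad S=\sum_{j\le k}f(r_j)\ \text{ with }r\sim P^k,\qquad\kappa=2\Lambda\|f\|_1.$$
Apply (3) to $Q=P(1+uf)$, for which $\tau=u\|f\|_1/2$. Comparing first-order terms as $u\downarrow0$ gives
$$\mathbb E[X\mathbf 1_E]\le\kappa\,G_E(P)+\max\{\mathbb E[\varphi S]:0\le\varphi\le1,\ \mathbb E\varphi=G_E(P)\}.$$

Taking $E=\{X>\kappa+c\}$ shows that $\mathbb E(X-\kappa-c)_+\le\mathbb E(S-c)_+$ for every real $c$. Multiply by $e^c$ and integrate over $c$. Since $\int(w-c)_+e^c\,dc=e^w$, we get
$$\mathbb Ee^X\le e^{\kappa}\,(\mathbb E_Pe^f)^k.$$

Now let $|f|\le1$, and apply this bound to $f-\mathbb E_Pf$. Using $e^w\le1+w+w^2$ on $[-1,1]$, we obtain
$$\mathbb Ee^{\langle s_\theta,f\rangle}\le\exp(4\Lambda\|f\|_1+k\|f\|_2^2).$$
For arbitrary $f$, the part $\tilde f=f\mathbf 1_{|f|>1}$ satisfies $\langle s_\theta,\tilde f\rangle\le4k\|\tilde f\|_1\le4k\|\tilde f\|_2^2$. So the hypotheses of Proposition A.3 hold with parameters $(4\Lambda,4k)$.

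Take the resulting coupling with $4C_0^2k$ records, and let $K_P(r)$ be the conditional law of $\theta$ given $r$. Then $H_P(P)=G(P)$. By Bayes' rule, the $\theta$-coordinate of $\partial_xH_P$ is $G_\theta(P)s^r_\theta(x)$. Finally,
$$|s-s^r|\le4C_0\Lambda=a,\qquad|s^r|\le4k\varepsilon+4C_0k\varepsilon\le b.$$

Apply Lemma A.1 and set $C=4C_0^2$. Since $C_0\ge6$, we have $3a\le C\Lambda$ and $3b\le Ck\varepsilon$. ∎

### A.6 Proof of Theorem 3.4

The upper bound is (3) with $\Lambda=0$.

For the lower bound, let $\mathcal N\subseteq\mathcal P_0$ be a finite $(\eta/k)$-net in total variation, and put
$$g(Q)=\min_{P\in\mathcal N}\beta_k(P,Q;\alpha).$$
The level-$\alpha$ tests for a given $P$ form a polytope. Thus $g$ is a minimum of maxima of finitely many polynomials $Q\mapsto\mathbb E_{Q^k}\varphi$, each of which is $k$-Lipschitz in total variation. It follows that $g\le\alpha+\eta$ on $\mathcal P_0$. On $\mathcal P_1$, the function $g$ is at least the claimed value.

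The set on which two distinct polynomials from this finite list agree has measure zero. Near every other point, $g$ coincides with the power function of a single $k$-sample test. That test satisfies (5) for $G=(1-g,g)$, with $a=0$ and $b=\infty$.

Lemma A.1 gives a defense with zero training leakage whose power function is within $\eta$ of $g$. Keep each output $1$ with probability $\alpha/(\alpha+2\eta)$, and otherwise change it to $0$. This restores the level and preserves zero leakage. Let $\eta\to0$. ∎

### A.7 Proof of Theorem 3.5

Discard the models that $A$ never outputs. For fixed $U$ and $\theta$, the numbers $a_x(\theta)$ are within a factor $e^{\varepsilon_0}$ of each other. Each factor in the product is therefore $1+\mathrm iy$ with $|y|\le4L/k$. The product has modulus at most $\exp(8L^2/k)\le e^{2/3}<2$, so $h\in[0,1]$.

Given the data and its split, the probability of outputting $\theta$ is
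$$a_{t_0}(\theta)\Bigl(h(\theta)+1-\sum_{\theta'}a_{t_0}(\theta')h(\theta')\Bigr).\tag{10}$$

Draw the training data from $P$ and the reference data from $Q$. Given $U$ and $t_0$, the $k$ factors are independent. Each has mean $1+4\mathrm iw(\theta)/k$, where
$$w(\theta)=m\sum_x(Q-P)(x)\,\frac{a_x(\theta)}{a_{t_0}(\theta)}.$$
Hence the conditional mean of $h(\theta)$ is $\frac12+w(\theta)+O(\|Q-P\|^3)$ as $Q\to P$. Also, $\sum_\theta a_{t_0}(\theta)w(\theta)=0$.

Let $G^A$ be the rule of $A$. Averaging (10) gives
$$F(P,Q)=G^A(P)+m\sum_x(Q-P)(x)\,\mathbb E_Ua_x+O(\|Q-P\|^3).$$
Thus $F(P,P)=G^A(P)$, and
$$\partial_x^RF=m\,\mathbb E(a_x-a_{t_0})=\partial_xG^A.$$

By (1), $\partial_x^TF=0$, so the training leakage is zero. Differential privacy gives $|\partial_x^RF|\le L\,G^A(P)$, so $\varepsilon_R\le L/k$. ∎

### A.8 Proofs for Sections 4 and 5

**Corollary 4.1(a).** By uniform convergence, $m=O((d+\log M)/\alpha^2)$ records give empirical minima $\hat R_j$ with $\mathbb E\max_j|\hat R_j-R_j|\le\alpha/4$. Put $b=2\log M/\alpha$, and take $m\ge2b$.

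The exponential mechanism [27] chooses $j$ with probability proportional to $e^{-b\hat R_j}$. Its expected empirical suboptimality is at most $(\log M)/b=\alpha/2$, so it is $\alpha$-accurate. It is $(2b/m)$-DP, which gives $L\le4b$. Apply Theorem 3.5. ∎

**Corollary 4.1(b).** Let the input $(x_1,x_2)$ be uniform on $[d]^2$, and let $\mathcal H_j$ consist of all binary functions of $x_j$. In world $j$, the label is $f(x_j)$ for a uniformly random balanced function $f$. The correct class has error $0$ and the other has error $1/2$. A $1/8$-accurate selector therefore errs with probability at most $1/4$ in each world.

Replacing the training set by a fixed one changes the output law by at most $n(\varepsilon_0+\delta)\le1/8$ in total variation. The laws of the reference set in the two worlds must thus be at distance at least $1/4$.

These laws coincide on the event that no value of $x_1$ and no value of $x_2$ repeats. The complementary event has probability at most $k^2/d$. Hence $k\ge\sqrt d/2$. ∎

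**Corollary 4.2.** For $v\in\{0,1\}^d$, let $P_v$ have a uniform input $x$ on a shattered set, with label $v_x$ with probability $\frac12+2\alpha$. Each wrongly predicted point costs $4\alpha/d$ in excess error. So the probability of a wrong prediction, averaged over $v$ and $x$, is at most $1/4$.

Some $v,v'$ differing in one coordinate therefore admit an event $E$ with $G_E(P_{v'})-G_E(P_v)\ge1/2$. By (3), $\mathrm{TV}(P_v^k,P_{v'}^k)\ge1/2$. Since $\mathrm{KL}(P_v\|P_{v'})\lesssim\alpha^2/d$, Pinsker's inequality gives the claim. ∎

**Proposition 5.1.** Write $F(P,Q)=\mathbb E_{r\sim Q^k}K_P(r)$, where $K_P(r)$ is the output law given $r$. It is a polynomial in $P$.

In case (i), the product rule gives $\partial_xK_P(r)=0$ for all $x,r$ and all interior $P$. In case (ii), it shows that the derivative of the polynomial $F$ in $P$ vanishes on an open set, and hence everywhere. In both cases $F$ does not depend on $P$, so $G=F(P_0,\cdot)$ for any fixed $P_0$.

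In case (iii), fix an interior $P_0$ and let $Q$ be nearby. Expand $P_0^n=(Q+(P_0-Q))^n$ in $F(P_0,Q)$. By independence, the terms with between $1$ and $k+1$ factors $P_0-Q$ vanish. Thus
$$F(P_0,Q)=G(Q)+O(\|Q-P_0\|^{k+2}).$$

The left side has degree at most $k$ in $Q$. So all derivatives of $G$ of order $k+1$ vanish at $P_0$. Since $P_0$ was arbitrary, $G$ has degree at most $k$, and the display forces $G=F(P_0,\cdot)$.

In all three cases, $G$ is the rule of the algorithm that simulates a training set from $P_0$ and uses only the reference records. ∎
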